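# Inertial forward–backward algorithms for convex sums, with and without Tseng's correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** An algorithm of Kankam, Cholamjiak, and Cholamjiak takes two forward–backward steps after each inertial step and applies Tseng's correction to the second one only. We determine what this correction is worth when $g$ is convex, $\nabla f$ is Lipschitz continuous, and $f+g$ is convex and has a minimizer, but $f$ need not be convex. Without the correction, the best dimension-free worst-case objective error after $N$ iterations has exact order $N^{-3/2}$. Here the optimum is over all prescribed stepsizes and all prescribed inertial parameters in $[0,1]$. With the correction, FISTA inertia, tolerance $\rho<1/4$, and nonincreasing initial linesearch trials $\sigma_n$, the algorithm converges weakly with error $O(n^{-2})$ on all such problems in Hilbert spaces if and only if $\sum\sigma_n^2<\infty$. With FISTA inertia and any constant stepsizes, both this algorithm and FISTA can cycle on such a problem in $\mathbb R^3$.

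**Keywords:** Tseng's correction, inertial technique, convex sum, worst-case rate, weak convergence

**MSC 2020:** 65K05, 90C25, 90C60

## 1 Introduction and preliminaries

Let $H$ be a real Hilbert space, let $f:H\to\mathbb R$ be differentiable, and let $g:H\to(-\infty,+\infty]$ be proper, lower semicontinuous, and convex. Forward–backward splitting [1,2] treats the problem

$$\min_{k\in H}F(k),\qquad F=f+g,\tag{1.1}$$

by iterating the operator $T_\alpha(x)=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x))$, where $\alpha>0$. Thus

$$p=T_\alpha(x)\iff x-p-\alpha\nabla f(x)\in\alpha\,\partial g(p).\tag{1.2}$$

In 2000, Tseng [3] appended a correction to this step, which gives

$$r^n=T_{\mu_n}(k^n),\qquad k^{n+1}=r^n+\mu_n(\nabla f(k^n)-\nabla f(r^n)).$$

In 2009, Beck and Teboulle [4], building on Nesterov [5], studied the uncorrected inertial forward–backward method (IFB)

$$x^n=k^n+\theta_n(k^n-k^{n-1}),\qquad k^{n+1}=T_{\alpha_n}(x^n).\tag{1.3}$$

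Their version, FISTA, uses

$$\theta_n=\frac{t_n-1}{t_{n+1}},\qquad t_1=1,\qquad t_{n+1}=\frac{1+\sqrt{1+4t_n^2}}2,\tag{1.4}$$

and has objective error $O(n^{-2})$ when $f$ is convex with a Lipschitz gradient. Convergence of the iterates was established in 2025 by Jang and Ryu [6] for Nesterov's method, and by Boţ, Fadili, and Nguyen [7], who also cover FISTA in Hilbert spaces.

In 2023, Kankam, Cholamjiak, and Cholamjiak [8] joined the two schemes. Their algorithm (IMFBS) performs (1.3) with the linesearch of Bello Cruz and Nghia [9], and then a Tseng step with its own stepsize. Their theorem concerns convex $f$ and summable $(\theta_n)$, while their experiments use (1.4) up to a cutoff.

IMFBS thus contains two forward–backward steps, only one of which is corrected. *What is gained by correcting one step, and what is lost by leaving the other uncorrected?* For convex $f$ the order of the rate cannot improve, since FISTA already attains the optimal order. The difference appears when convexity is required of the objective but not of its smooth part.

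**Definition 1.1.** A pair $(f,g)$ as above is *$L$-admissible* if $\nabla f$ is $L$-Lipschitz and $F=f+g$ is convex and has a minimizer.

One example is a smooth function that is convex only on the feasible set. Another comes from distributed optimization, where $g$ is the loss on one machine and $f$ is the difference between the global loss and $g$ [10,11].

The order $O(n^{-2})$ is known to be attainable on this class. Kovalev et al. [11] obtain it with an accelerated extragradient scheme of the type introduced by Monteiro and Svaiter [12], which uses the gradient at the output of the proximal step. Tseng's method without inertia also needs only monotonicity of the sum; see Le et al. [13].

For (1.3) with nonconvex $f$, Wen, Chen, and Pong [14] prove stationarity of cluster points when the inertia stays below a constant smaller than one. Li and Lin [15] noted that convergence of the unmodified accelerated method to a critical point was unknown, and added a safeguard. We know of no earlier determination of the optimal rate of (1.3) on admissible pairs.

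We answer the question on this class as follows.

- Without the correction, the optimal rate over prescribed stepsizes and prescribed $\theta_n\in[0,1]$ is $\Theta(N^{-3/2})$, whereas the corrected scheme attains $O(N^{-2})$ (Theorem 3.2).
- With inertia (1.4) and tolerance $\rho<1/4$, nonincreasing initial trials for the uncorrected step guarantee convergence exactly when they are square summable (Corollary 3.4).
- With inertia (1.4), no constant stepsize is small enough to prevent FISTA or IMFBS from cycling in $\mathbb R^3$ (Theorem 3.5).

Our upper bounds combine the energy of [4] with the view of Tseng's step as an inexact proximal step, due to Solodov and Svaiter [16]. Uniqueness of the weak cluster point is proved as in [6,7]. The sensitivity of accelerated methods to errors is well known from [17], and the use of regular polygons as cycles follows Goujaud, Taylor, and Dieuleveut [18].

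We need two elementary facts. First, let $(f,g)$ be admissible and let $v\in\partial g(p)$. For $z\in H$ and $0<s\le1$,

$$F(z)-F(p)\ge\frac{F(p+s(z-p))-F(p)}s\ge\frac{f(p+s(z-p))-f(p)}s+\langle v,z-p\rangle.$$

Letting $s\to0$ gives $\nabla f(p)+v\in\partial F(p)$. Hence, by (1.2),

$$p=T_\alpha(x)\ \Longrightarrow\ x-p-\alpha(\nabla f(x)-\nabla f(p))\in\alpha\,\partial F(p).\tag{1.5}$$

Second, the sequence (1.4) satisfies $t_n+\frac12\le t_{n+1}\le t_n+1$ and

$$t_{n+1}^2-t_{n+1}=t_n^2,\qquad t_n\ge\frac{n+1}2,\qquad \frac{n-1}{n+3}\le\theta_n<1.\tag{1.6}$$

## 2 Main convergence theorem

Throughout this section, $(f,g)$ is $L$-admissible. We write $\Delta(k)=F(k)-\min F$ and $D=\operatorname{dist}(k^1,\operatorname{argmin}F)$.

**Algorithm 2.1.** The scheme of [8] with general parameters.

**Initialization:** Take $k^0=k^1\in H$.

**Iterative step:** For $n\ge1$, use parameters $\theta_n\in[0,1]$, $\alpha_n>0$, and $\mu_n\ge0$.

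**Step 1.** Extrapolate: $x^n=k^n+\theta_n(k^n-k^{n-1})$.

**Step 2.** Set $p^n=T_{\alpha_n}(x^n)$.

**Step 3.** Set $r^n=T_{\mu_n}(p^n)$, where $T_0$ is the identity.

**Step 4.** Correct: $k^{n+1}=r^n+\mu_n(\nabla f(p^n)-\nabla f(r^n))$.

**Remark 2.2.**

(1) The *uncorrected algorithm* is obtained by replacing Step 4 with $k^{n+1}=r^n$. For $\mu_n\equiv0$, both versions reduce to (1.3).

(2) The *adaptive rules* depend on $\tau,\rho\in(0,1)$, $\delta\in(0,\frac12)$, $\mu_1>0$, and initial trials $\sigma_n>0$. The stepsize $\alpha_n$ is the first of $\sigma_n,\sigma_n\tau,\sigma_n\tau^2,\dots$ for which

$$\alpha_n\|\nabla f(p^n)-\nabla f(x^n)\|\le\delta\|p^n-x^n\|,\tag{2.1}$$

and

$$\mu_{n+1}=\min\left\{\mu_n,\frac{\rho\|p^n-r^n\|}{\|\nabla f(p^n)-\nabla f(r^n)\|}\right\},\tag{2.2}$$

with $\mu_{n+1}=\mu_n$ if the denominator vanishes. IMFBS is the case $\sigma_n\equiv\sigma$.

In the next theorem both stepsizes contribute to the rate, but only the uncorrected one incurs a penalty.

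**Theorem 2.3.** *Run Algorithm 2.1 with inertia (1.4), and put $\gamma_n=\alpha_n+\mu_n$. Suppose that, for all $n\ge n_0$,*

$$\alpha_nL\le\tfrac12,\qquad \mu_n\|\nabla f(p^n)-\nabla f(r^n)\|\le\tfrac14\|p^n-r^n\|,\qquad\gamma_{n+1}\le\gamma_n.\tag{2.3}$$

*(i) If $n_0=1$, then for every $n\ge1$,*

$$\Delta(r^n)\le\frac{10D^2}{\gamma_n(n+2)^2}\prod_{j=1}^n\frac1{1-2\alpha_j^2L^2}.\tag{2.4}$$

*(ii) If $\sum\alpha_n^2<\infty$, then $(k^n)$ is bounded and $\Delta(r^n)=O(1/(n^2\gamma_n))$. If also $n^2\gamma_n\to\infty$, then $(k^n)$ converges weakly to a minimizer of $F$.*

**Proof.** Fix $k_*\in\operatorname{argmin}F$, and define

$$\eta^n=k^{n+1}-r^n,\qquad z^n=k^n+(t_n-1)(k^n-k^{n-1}).$$

For $n\ge2$, let

$$E_n=\|z^n-k_*\|^2+t_n^2\left[2\gamma_{n-1}\Delta(r^{n-1})+10\|\eta^{n-1}\|^2\right].$$

Fix $n>n_0$ and abbreviate $t=t_n$, $\bar t=t_{n+1}$, and $s=\alpha_nL$. We have

$$z^n=k^n+\bar t(x^n-k^n),\qquad z^{n+1}=k^n+\bar t(k^{n+1}-k^n).\tag{2.5}$$

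Introduce the intermediate point $\bar z=k^n+\bar t(p^n-k^n)$ and the notation

$$W(p)=(\bar t-1)(p-r^{n-1})+(p-k_*).$$

Since $\bar t(\bar t-1)=t^2$, the subgradient inequality gives

$$\bar t\langle v,W(p)\rangle\ge\bar t^2\Delta(p)-t^2\Delta(r^{n-1})\qquad\text{for }v\in\partial F(p).\tag{2.6}$$

We first estimate Step 2. Put $y=x^n-p^n$ and $\beta=\alpha_n(\nabla f(x^n)-\nabla f(p^n))$. Then $\|\beta\|\le s\|y\|$ and $\|y-\beta\|\le\frac32\|y\|$. By (1.5), $y-\beta\in\alpha_n\partial F(p^n)$. Moreover,

$$z^n=\bar z+\bar ty,\qquad \bar z-k_*=W(p^n)-(\bar t-1)\eta^{n-1}.$$

Using (2.6), we obtain

$$\begin{aligned}
\|z^n-k_*\|^2&=\|\bar z-k_*\|^2+\bar t^2\|y\|^2+2\bar t\langle y-\beta,\bar z-k_*\rangle+2\bar t\langle\beta,\bar z-k_*\rangle\\
&\ge\|\bar z-k_*\|^2+\bar t^2\|y\|^2+2\alpha_n\left[\bar t^2\Delta(p^n)-t^2\Delta(r^{n-1})\right]\\
&\quad-3t^2\|y\|\|\eta^{n-1}\|-2\bar ts\|y\|\|\bar z-k_*\|.
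\end{aligned}$$

By Young's inequality,

$$\begin{aligned}
3t^2\|y\|\|\eta^{n-1}\|&\le\tfrac12\bar t^2\|y\|^2+5t^2\|\eta^{n-1}\|^2,\\
2\bar ts\|y\|\|\bar z-k_*\|&\le\tfrac12\bar t^2\|y\|^2+2s^2\|\bar z-k_*\|^2.
\end{aligned}$$

Therefore,

$$(1-2s^2)\|\bar z-k_*\|^2+2\alpha_n\bar t^2\Delta(p^n)\le\|z^n-k_*\|^2+t^2\left[2\alpha_n\Delta(r^{n-1})+5\|\eta^{n-1}\|^2\right].\tag{2.7}$$

We next estimate Steps 3 and 4, assuming first that $\mu_n>0$. Put $d=p^n-r^n$ and $u=d-\eta^n$. By (2.3), $\|\eta^n\|\le\frac14\|d\|$, and by (1.5), $u\in\mu_n\partial F(r^n)$. In particular, $\mu_n(F(p^n)-F(r^n))\ge\langle u,d\rangle\ge0$, so

$$\Delta(r^n)\le\Delta(p^n).\tag{2.8}$$

We also have

$$\bar z=z^{n+1}+\bar tu,\qquad z^{n+1}-k_*=W(r^n)+\bar t\eta^n-(\bar t-1)\eta^{n-1}.$$

From (2.6) and the identity $\|u\|^2+2\langle u,\eta^n\rangle=\|d\|^2-\|\eta^n\|^2$, we get

$$\begin{aligned}
\|\bar z-k_*\|^2&\ge\|z^{n+1}-k_*\|^2+2\mu_n\left[\bar t^2\Delta(r^n)-t^2\Delta(r^{n-1})\right]\\
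&\quad+\bar t^2\left(\|d\|^2-\|\eta^n\|^2\right)-2t^2\|u\|\|\eta^{n-1}\|.
\end{aligned}$$

Here $2t^2\|u\|\|\eta^{n-1}\|\le\frac15\bar t^2\|u\|^2+5t^2\|\eta^{n-1}\|^2$. Since $\|u\|\le\frac54\|d\|$,

$$\|d\|^2-\|\eta^n\|^2-\tfrac15\|u\|^2\ge\tfrac{11}{16}\|d\|^2-\|\eta^n\|^2\ge10\|\eta^n\|^2.$$

Consequently,

$$\|z^{n+1}-k_*\|^2+\bar t^2\left[2\mu_n\Delta(r^n)+10\|\eta^n\|^2\right]\le\|\bar z-k_*\|^2+t^2\left[2\mu_n\Delta(r^{n-1})+5\|\eta^{n-1}\|^2\right].\tag{2.9}$$

If $\mu_n=0$, then $p^n=r^n=k^{n+1}$, and (2.8) and (2.9) hold trivially.

Multiply (2.9) by $1-2s^2\in[\frac12,1]$ and add (2.7). Using (2.8) and $\gamma_n\le\gamma_{n-1}$, we arrive at

$$(1-2\alpha_n^2L^2)E_{n+1}\le E_n\qquad(n>n_0).\tag{2.10}$$

(i) Choose $k_*$ with $\|k^1-k_*\|=D$. Since $x^1=k^1$, the same computation applies to the first iteration with $(t,\bar t)=(0,1)$ and with $k^1,p^1,k^2$ in place of $z^n,\bar z,z^{n+1}$. The terms containing $r^{n-1}$ and $\eta^{n-1}$ are then absent, and we obtain

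$$G:=\|k^2-k_*\|^2+2\gamma_1\Delta(r^1)+10\|\eta^1\|^2\le\frac{D^2}{1-2\alpha_1^2L^2}.$$

As $z^2-k_*=t_2(k^2-k_*)-(t_2-1)(k^1-k_*)$, the triangle inequality in $H\times\mathbb R$ gives $\sqrt{E_2}\le t_2\sqrt G+(t_2-1)D$. Since $2t_2-1=\sqrt5$, we get $E_2\le5D^2/(1-2\alpha_1^2L^2)$. Now (2.4) follows from (2.10), (1.6), and $E_{n+1}\ge2\gamma_nt_{n+1}^2\Delta(r^n)$.

(ii) By (2.10), $E_{n+1}\le(1+4\alpha_n^2L^2)E_n$ for $n>n_0$. Hence $(E_n)$ converges for every choice of $k_*$. This gives the stated rate, the boundedness of $(z^n)$, and $\eta^n\to0$.

By (2.5), $t_{n+1}^2k^{n+1}=t_n^2k^n+t_{n+1}z^{n+1}$. Thus

$$k^n=\frac1{t_n^2}\sum_{j=1}^nt_jz^j,\qquad\sum_{j=1}^nt_j=t_n^2,\tag{2.11}$$

and $(k^n)$ is bounded.

Suppose that $n^2\gamma_n\to\infty$. Then $\Delta(r^n)\to0$. Since $k^{n+1}-r^n\to0$ and $F$ is weakly lower semicontinuous, every weak cluster point of $(k^n)$ is a minimizer.

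Let $k_*$ and $k_*'$ be two such points. Subtracting their energies shows that $\langle z^n,k_*-k_*'\rangle$ converges. By (2.11), so does $\langle k^n,k_*-k_*'\rangle$. Evaluating this limit along the two subsequences gives $\|k_*-k_*'\|^2=0$. □

## 3 Worst-case examples

We now show that the penalty for uncorrected steps cannot be avoided. We write $\mathbf e_i$ for the coordinate vectors and $(\cdot)_+$ for the coordinatewise positive part. All our examples rest on the following lemma.

**Lemma 3.1.** *Let $K>0$, and let $(\xi_j,\zeta_j,\varepsilon_j)\in H\times H\times(0,\infty)$ be a finite or countable family such that*

$$\|\xi_i-\xi_j\|\ge\max\{\varepsilon_i,\varepsilon_j\}\quad(i\ne j),\qquad\|\zeta_j\|\le\frac{K\varepsilon_j}{16}.$$

*Then there is $\varphi:H\to\mathbb R$ with $K$-Lipschitz gradient such that $\nabla\varphi(\xi_j)=\zeta_j$ for all $j$, and such that $\varphi$ and $\nabla\varphi$ vanish outside the union of the open balls $B(\xi_j,\varepsilon_j/2)$.*

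**Proof.** Let $\psi_\zeta(k)=\langle\zeta,k\rangle(1-\|k\|^2)_+^2$. Then $\nabla\psi_\zeta(0)=\zeta$, and both $\psi_\zeta$ and its gradient vanish for $\|k\|\ge1$. For $s=\|k\|<1$,

$$\nabla^2\psi_\zeta(k)=-4(1-s^2)\big(\zeta\otimes k+k\otimes\zeta+\langle\zeta,k\rangle I\big)+8\langle\zeta,k\rangle\,k\otimes k.$$

The norm of this operator is at most $(12s-4s^3)\|\zeta\|\le8\|\zeta\|$. Hence

$$\varphi_j(k)=\frac{\varepsilon_j}2\,\psi_{\zeta_j}\!\left(\frac{2(k-\xi_j)}{\varepsilon_j}\right)$$

has a $K$-Lipschitz gradient and satisfies $\nabla\varphi_j(\xi_j)=\zeta_j$.

The balls are disjoint. Cutting a segment at their boundaries shows that every finite sum of the $\varphi_j$ has a $K$-Lipschitz gradient. At each point, the partial sums and their gradients are eventually constant. The Lipschitz bound and the first-order Taylor estimate with constant $K/2$ therefore pass to $\varphi=\sum_j\varphi_j$. □

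Fix $N\ge1$ and $L>0$. For the uncorrected algorithm, define

$$\mathcal R_N=\inf\ \sup\ \frac{\Delta(r^N)}{LD^2}.$$

The infimum is over all numbers $\alpha_n>0$, $\mu_n\ge0$, and $\theta_n\in[0,1]$, for $1\le n\le N$. The supremum is over all $L$-admissible pairs on Hilbert spaces and all starting points with $D>0$. Let $\mathcal R_N^{\rm cor}$ be the same quantity for Algorithm 2.1 with its correction.

**Theorem 3.2.** *For every $N\ge1$,*

$$\frac1{1000\,N^{3/2}}\le\mathcal R_N\le\frac{40}{N^{3/2}},\qquad\mathcal R_N^{\rm cor}\le\frac{80}{N^2}.$$

*The lower bound holds already in $\mathbb R^{2N}$. The upper bound for $\mathcal R_N$ is achieved by (1.3) with inertia (1.4) and $\alpha_n=1/(2L\sqrt N)$.*

The idea of the lower bound is to let one coordinate reach zero in each iteration. Inertia then overshoots in that coordinate. Once the speed is large, the overshoot leaves enough room to alter $\nabla f$ so as to cancel the descent in all remaining coordinates. This caps the speed.

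**Proof.** For $\alpha_n=1/(2L\sqrt N)$, the product in (2.4) with $n=N$ equals $(1-\frac1{2N})^{-N}\le2$. Taking $\mu_n\equiv0$ and $\mu_n\equiv1/(4L)$ gives the two upper bounds.

For the lower bound, fix arbitrary parameters. We will construct on $\mathbb R^{2N}$ a proper lower semicontinuous convex function $F$ with a minimizer, and a function $\varphi$ with $(L/2)$-Lipschitz gradient. We then set

$$f=\varphi-\tfrac L4\|\cdot\|^2,\qquad g=F-f.$$

The function $f$ is concave and has an $L$-Lipschitz gradient. Hence $g$ is convex, $\partial g=\partial F-\nabla f$, and $(f,g)$ is $L$-admissible. Put

$$a_n=\frac{\alpha_n}{1+\alpha_nL/2},\qquad b_n=\frac{\mu_n}{1+\mu_nL/2}.$$

Both numbers are smaller than $2/L$. By (1.2), the relations $p^n=T_{\alpha_n}(x^n)$ and $k^{n+1}=T_{\mu_n}(p^n)$ are equivalent to

$$\frac{x^n-p^n}{a_n}-\nabla\varphi(x^n)+\nabla\varphi(p^n)\in\partial F(p^n),\tag{3.1}$$

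$$\frac{p^n-k^{n+1}}{b_n}-\nabla\varphi(p^n)+\nabla\varphi(k^{n+1})\in\partial F(k^{n+1}).\tag{3.2}$$

When $b_n=0$, (3.2) is replaced by $k^{n+1}=p^n$.

We first prescribe the trajectory. Let $\varepsilon=64\sqrt{2N}/L$ and $w_1=0$. For $1\le n\le N$, put $h_n=\theta_nw_n$ and define the type of $n$ and the number $w_{n+1}$ as follows.

| Type | Condition | $w_{n+1}$ |
|---|---|---|
| A | $h_n<2\varepsilon$ | $h_n+a_n+b_n$ |
| B | $h_n\ge2\varepsilon$ and $b_n<a_n$ | $h_n$ |
| C | $h_n\ge2\varepsilon$ and $b_n\ge a_n$ | $h_n$ |

Since $0\le\theta_n\le1$, induction gives $0\le w_n\le2\varepsilon+4/L\le200\sqrt N/L$. Therefore,

$$c_n:=w_1+\dots+w_n\le R:=\frac{200N^{3/2}}L\qquad(1\le n\le N+1).$$

Define

$$k^0=k^1=(c_1,\dots,c_N,2R,\dots,2R),\qquad k^n_i=(k_i^1-c_n)_+.$$

Let $\mathbf 1_{>n}=\sum_{i>n}\mathbf e_i$. The extrapolated point $x^n$ has coordinates $0$ for $i<n$ and $k_i^1-c_n-h_n$ for $i\ge n$. Hence

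$$x^n=k^{n+1}+(w_{n+1}-h_n)\mathbf 1_{>n}-h_n\mathbf e_n.\tag{3.3}$$

Set

$$p^n=\begin{cases}k^{n+1}+b_n\mathbf 1_{>n}&\text{for types A and B},\\ k^{n+1}-\frac12h_n\mathbf e_n&\text{for type C}.\end{cases}$$

Next, we choose $\varphi$. We require

$$\begin{aligned}
&\nabla\varphi(x^n)=-(1+b_n/a_n)\mathbf 1_{>n}&&\text{for type B},\\
&\nabla\varphi(x^n)=-2\cdot\mathbf 1_{>n},\quad\nabla\varphi(p^n)=-\mathbf 1_{>n}&&\text{for type C}.
\end{aligned}$$

These vectors have norm at most $2\sqrt{2N}=(L/2)\varepsilon/16$. Among all the points $k^j,x^j,p^j$, only $x^n$ and, for type C, $p^n$ can have a negative $n$th coordinate. Those coordinates are $-h_n$ and $-h_n/2$. Thus each point with a prescribed gradient is at distance at least $\varepsilon$ from every other point of the trajectory. Lemma 3.1 with $K=L/2$ provides $\varphi$, and $\nabla\varphi$ vanishes at all remaining points of the trajectory.

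Finally, let $F(k)=\sum_{i=1}^{2N}F_i(k_i)$. If $i\le N$ has type C, define

$$F_i(s)=\begin{cases}\max\{s,-h_is/(2b_i)\},&s\ge-h_i/2,\\+\infty,&s<-h_i/2.\end{cases}$$

For all other $i$, let $F_i(s)=s$ for $s\ge0$ and $F_i(s)=+\infty$ for $s<0$. Then $F\ge0$, and $0$ is its unique minimizer. For every $i$, we have $0\in\partial F_i(0)$ and $1\in\partial F_i(s)$ for all $s\ge0$.

We now check (3.1) and (3.2). The points $p^n$ and $k^{n+1}$ vanish in the coordinates $i<n$ and are nonnegative in the coordinates $i>n$.

For types A and B, (3.3) shows that the left-hand sides are

$$\mathbf 1_{>n}-\frac{h_n}{a_n}\mathbf e_n\qquad\text{and}\qquad\mathbf 1_{>n}.$$

Both inclusions hold because $p^n_n=k^{n+1}_n=0$ and $\partial F_n(0)=(-\infty,1]$. If $b_n=0$, then $p^n=k^{n+1}$, as required.

For type C, the left-hand sides are

$$\mathbf 1_{>n}-\frac{h_n}{2a_n}\mathbf e_n\qquad\text{and}\qquad\mathbf 1_{>n}-\frac{h_n}{2b_n}\mathbf e_n.$$

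Both inclusions hold because $a_n\le b_n$ and

$$\partial F_n(-h_n/2)=\left(-\infty,-\frac{h_n}{2b_n}\right],\qquad\partial F_n(0)=\left[-\frac{h_n}{2b_n},1\right].$$

The prescribed trajectory is therefore the one generated by the uncorrected algorithm. The last $N$ coordinates of $r^N=k^{N+1}$ are at least $R$, while $0<D^2=\|k^1\|^2\le5NR^2$. Hence

$$\Delta(r^N)\ge NR\ge\frac{D^2}{5R}=\frac{LD^2}{1000N^{3/2}}.\qquad\square$$

We turn to the step that Algorithm 2.1 leaves uncorrected.

**Theorem 3.3.** *Let $L>0$ and $\mu\ge0$, and let $(\alpha_n)$ be positive and nonincreasing with $\sum\alpha_n^2=\infty$. There are an $L$-admissible pair on $\ell^2$ and a starting point for which Algorithm 2.1, with inertia (1.4) and $\mu_n\equiv\mu$, satisfies $\|k^n\|\to\infty$.*

**Proof.** Put $\gamma_n=\alpha_n+\mu$, and now define

$$w_1=0,\qquad w_{n+1}=\theta_nw_n+\gamma_n,\qquad c_n=w_1+\dots+w_n.\tag{3.4}$$

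Let $\bar\alpha_n=(\alpha_1+\dots+\alpha_n)/n\ge\alpha_n$. Since $\theta_j\le1$, we have $c_n\le n^2(\bar\alpha_n+\mu)$. Induction from $w_2=\gamma_1$, using (1.6), gives

$$w_n\ge\frac{n+3}5\gamma_{n-1}\qquad(n\ge2).\tag{3.5}$$

For $n\ge2$, we deduce that

$$q_n:=\frac{(t_n-1)\alpha_nw_n}{c_n}\ge\frac{(n-1)(n+3)}{10n^2}\,\alpha_n\frac{\alpha_n+\mu}{\bar\alpha_n+\mu}\ge\frac{\alpha_n^2}{10\bar\alpha_n}.$$

Hardy's inequality [19, Theorem 326] gives $\sum_{n\le N}\bar\alpha_n^2\le4\sum_{n\le N}\alpha_n^2$. Together with the Cauchy–Schwarz inequality, this yields

$$\sum_{n\le N}\frac{\alpha_n^4}{\bar\alpha_n^2}\ge\frac{\left(\sum_{n\le N}\alpha_n^2\right)^2}{\sum_{n\le N}\bar\alpha_n^2}\ge\frac14\sum_{n\le N}\alpha_n^2.$$

Hence $(q_n)\notin\ell^2$, and we may choose $\lambda_n>0$ for $n\ge2$ such that

$$\sum_{n\ge2}(\lambda_nc_n)^2<\infty,\qquad\sum_{n\ge2}q_n\lambda_nc_n=\infty.\tag{3.6}$$

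Let $C=\{k\in\ell^2:k_i\ge0\text{ for }i\ge2\}$. Define $g(k)=\sum_{i\ge2}\lambda_ik_i\in[0,+\infty]$ on $C$ and $g=+\infty$ elsewhere. This function is proper, convex, and lower semicontinuous, and $0$ minimizes it. The map $\operatorname{prox}_{\alpha g}$ leaves $k_1$ unchanged and replaces $k_i$ by $(k_i-\alpha\lambda_i)_+$ for $i\ge2$.

Put $\varepsilon_1=0$ and $\varepsilon_n=\lambda_n\theta_nw_n>0$ for $n\ge2$. Define a sequence in $\ell^2$ by $k^0=k^1$, $k_1^1=0$, and

$$k_i^n=\lambda_i(c_i-c_n)_+\quad(i\ge2),\qquad k_1^{n+1}=x_1^n+\frac{L\alpha_n\varepsilon_n}{16},\tag{3.7}$$

where $x^n=k^n+\theta_n(k^n-k^{n-1})$. For $i\ge2$, we have $x_i^n=0$ if $i<n$, and $x_i^n=\lambda_i(c_i-c_n-\theta_nw_n)$ if $i\ge n$. Thus, for $n\ge2$, we have $x_n^n=-\varepsilon_n$, while $x_n^j\ge0$ for all $j\ne n$.

Lemma 3.1 therefore gives a function $f$ with $L$-Lipschitz gradient such that $f$ and $\nabla f$ vanish on $C$ and

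$$\nabla f(x^n)=-\frac{L\varepsilon_n}{16}\mathbf e_1\qquad(n\ge2).$$

This equality also holds for $n=1$, since $x^1\in C$. As $f+g=g$, the pair is $L$-admissible.

The outputs of Steps 2 and 3 lie in $C$, so the correction is zero. For $i\ge2$, these steps send $x_i^n$ to $(x_i^n-\gamma_n\lambda_i)_+=k_i^{n+1}$, and they send $x_1^n$ to $k_1^{n+1}$. Hence (3.7) is the trajectory of the algorithm. By (2.5), for $n\ge2$,

$$z_1^{n+1}-z_1^n=t_{n+1}\frac{L\alpha_n\varepsilon_n}{16}=\frac L{16}\,q_n\lambda_nc_n.$$

Now (3.6) gives $z_1^n\to\infty$, and (2.11) gives $k_1^n\to\infty$. □

**Corollary 3.4.** *Run Algorithm 2.1 with inertia (1.4) and the adaptive rules (2.1) and (2.2), where $\rho<1/4$ and $(\sigma_n)$ is nonincreasing. The following are equivalent. In (b) and (c), the space $H$, the constant $L$, the $L$-admissible pair, and the starting point are arbitrary.*

*(a) $\sum\sigma_n^2<\infty$.*

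*(b) The sequence $(k^n)$ always converges weakly to a minimizer, and $\Delta(r^n)=O(n^{-2})$.*

*(c) The sequence $(k^n)$ is always bounded.*

**Proof.** Assume (a). For large $n$, we have $\sigma_nL\le\delta$, so (2.1) accepts $\alpha_n=\sigma_n$. By (2.2), $(\mu_n)$ is nonincreasing and bounded below by $\min\{\mu_1,\rho/L\}$. Hence $\mu_n/\mu_{n+1}\to1$, and for large $n$,

$$\mu_n\|\nabla f(p^n)-\nabla f(r^n)\|\le\frac{\rho\mu_n}{\mu_{n+1}}\|p^n-r^n\|\le\tfrac14\|p^n-r^n\|.$$

Theorem 2.3(ii) gives (b), and (b) implies (c).

If (a) fails, apply Theorem 3.3 with $\alpha_n=\sigma_n$, $\mu=\mu_1$, and $L=\min\{\delta/\sigma_1,\rho/\mu_1\}$. The adaptive rules return exactly these stepsizes, so (c) fails. □

For instance, $\sigma_n=1/n$ gives the rate $O(n^{-2})$ without knowledge of $L$. For constant stepsizes, failure occurs even in three dimensions, and it affects the objective values.

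**Theorem 3.5.** *Let $L,\alpha>0$ and $\mu\ge0$. There are an $L$-admissible pair on $\mathbb R^3$ and a starting point for which Algorithm 2.1, with inertia (1.4), $\alpha_n\equiv\alpha$, and $\mu_n\equiv\mu$, is eventually periodic and $(F(k^n))$ does not converge. Moreover, (1.1) is a linear program for this pair.*

**Proof.** Choose $m\ge6$ so large that $\ell:=2\sin(\pi/m)\le\alpha L/192$. Note that $\ell\le1$. For $j\in\mathbb Z$, put

$$v_j=\left(\cos\tfrac{2\pi j}m,\sin\tfrac{2\pi j}m,0\right),\qquad q=v_{-1}-v_0+\mathbf e_3,\qquad C=\operatorname{conv}\{v_1,\dots,v_m\}+[0,\infty)q.$$

Consider the points

$$\xi_j=2v_{j-1}-v_{j-2}=v_j+\ell^2v_{j-1},\qquad\xi'=\xi_1-\mathbf e_3=v_0-q.$$

We have $\|\xi_j\|\ge1+\ell^2/2$. A point of $C$ at height $s$ has a horizontal part of norm at most $1+s$. Hence $\xi_1,\dots,\xi_m,\xi'$ are at distance at least $\varepsilon:=\ell^2/4$ from $C$. Their mutual distances are at least $\ell\ge\varepsilon$. The vectors

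$$\zeta_j=\frac{\ell^2(v_{j-1}-v_j)+2\ell^3\mathbf e_3}\alpha$$

satisfy $\|\zeta_j\|\le3\ell^3/\alpha\le L\varepsilon/16$. Lemma 3.1 gives $f$ with $L$-Lipschitz gradient such that $\nabla f(\xi_j)=\zeta_j$, $\nabla f(\xi')=\zeta_1$, and $f$ and $\nabla f$ vanish on $C$.

For $\lambda>0$, let $g=\lambda\langle q,\cdot\rangle$ on $C$ and $g=+\infty$ elsewhere. Then $F=g$ attains its minimum at one of the $v_j$, so the pair is $L$-admissible. With $P_C$ the projection onto $C$,

$$T_\alpha(x)=P_C(x-\alpha\nabla f(x)-\alpha\lambda q),\qquad k^{n+1}=r^n=P_C(p^n-\mu\lambda q).$$

The vector $\nu_j=\xi_j-\alpha\zeta_j-v_j=\ell^2v_j-2\ell^3\mathbf e_3$ satisfies

$$\langle\nu_j,v_i-v_j\rangle<0\quad(v_i\ne v_j),\qquad\langle\nu_j,q\rangle\le-\ell^3<0.$$

So $\nu_j$ lies in the interior of the normal cone of $C$ at $v_j$. The same holds at $v_1$ for $\xi'-\alpha\zeta_1-v_1=\nu_1-\mathbf e_3$. By continuity, there is $\varepsilon_0>0$ such that, whenever $\lambda\le\varepsilon_0$,

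$$T_\alpha=v_j\ \text{ on }B(\xi_j,\varepsilon_0),\qquad T_\alpha=v_1\ \text{ on }B(\xi',\varepsilon_0).\tag{3.8}$$

It remains to enter this cycle from rest. Define $w_n$ and $c_n$ by (3.4) with $\gamma_n\equiv\alpha+\mu$. For a large integer $M$, take $\lambda=1/w_M$ and $k^0=k^1=v_0+\lambda c_Mq$. During the first $M-1$ iterations, all points lie on the ray $v_0+[0,\infty)q\subset C$, and induction gives

$$k^n=v_0+\lambda(c_M-c_n)q\qquad(1\le n\le M).$$

In particular, $k^M=v_0$ and $x^M=v_0-\theta_Mq$.

As $M\to\infty$, we have $\lambda\to0$ by (3.5) and $\inf_{n\ge M}\theta_n\to1$ by (1.6). Also, $\|k^{n+1}-p^n\|\le\mu\lambda\|q\|$ for all $n$. We may therefore fix $M$ so large that $\lambda\le\varepsilon_0$, that $x^M\in B(\xi',\varepsilon_0)$, and that the following holds for all $n\ge M$ and all $j$: if $k^{n-1}$ and $k^n$ are within $\mu\lambda\|q\|$ of $v_{j-2}$ and $v_{j-1}$, respectively, then $x^n\in B(\xi_j,\varepsilon_0)$. Induction with (3.8) now yields

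$$k^{M+j}=P_C(v_j-\mu\lambda q)\qquad(j\ge1).$$

This sequence is periodic. Since $\langle q,v_{-1}-v_0\rangle=\ell^2$, its objective values are not all equal once $M$ is so large that $2\mu\lambda\|q\|^2<\ell^2$. □

**Remark 3.6.**

(1) For $\mu=0$, Theorem 3.5 concerns FISTA. It shows that FISTA can have noncritical cluster points for arbitrarily small $\alpha L$, even though $F$ is convex.

(2) For $\alpha=\sigma$, $\mu=\mu_1$, and $L\le\min\{\delta/\sigma,\rho/\mu_1\}$, it concerns IMFBS with any values of its stepsize parameters and with inertia (1.4). This lies outside the setting of [8, Theorem 2.3], where $f$ is convex and the inertia is summable.

## 4 Conclusion

When $g$ and $f+g$ are convex and $f$ is only assumed to have a Lipschitz gradient, the two forward–backward steps of IMFBS play different roles. For prescribed parameters with inertia in $[0,1]$, correcting the second step improves the best worst-case error from exact order $N^{-3/2}$ to $O(N^{-2})$. Under FISTA inertia and the adaptive rules with $\rho<1/4$, nonincreasing initial trials for the first step guarantee convergence exactly when they are square summable.

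The numerical constants, including $1/4$, have not been optimized. The lower bound in Theorem 3.2 does not cover parameters chosen in response to the iterates, such as adaptive restarts.
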